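\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{Limits of Asymptotic Stability for Concave Penalties in Median Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth likelihoods, Feng, Li and Ying obtain strong asymptotic stability, and hence a unique local minimizer, by keeping the concavity $\kappa$ of the penalty below the smallest eigenvalue of the population Hessian. We find what this condition yields in median regression with $p$ Gaussian covariates and no intercept, under rate conditions on the penalty level $\lambda$. When $p\lambda\log^3n\to0$, the expected number of local minimizers is governed by a ratio of determinants and can be exponential in $p$. For independent covariates, $p=o(\sqrt n)$ and penalties of fixed shape tuned for selection, stability holds uniformly in the coefficients if and only if $p\kappa\to0$. For independent covariates and penalties with unimodal concavity, uniform stability can be combined with consistent selection and a halving of the LASSO bias at a fixed signal level if and only if $p^2\log p=o(n)$. Least squares allows $p$ to be proportional to $n$.
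\end{abstract}

\section{Introduction}

Instability has been a concern in model selection at least since \citet{Breiman96}. The LASSO \citep{Tibshirani96} has a convex criterion but shrinks large coefficients. SCAD \citep{FanLi01} and MCP \citep{Zhang10} remove this bias through concavity, which may create several local minimizers. The usual safeguard is to make the penalty less concave than the loss is convex.

\citet{FLY13}, hereafter FLY, gave this principle an asymptotic form. Their weak stability asks that the local minimizers, computed from all slight perturbations of the data, cluster together. Their strong stability asks that the cluster be a single point. The general theory in FLY allows nonsmooth convex losses, but for strong stability it assumes that the \emph{sample} criterion is strictly convex near the truth, their Condition (C5). For generalized linear models with likelihood adaptively modified penalties (LAMP), they deduce (C5) from their Condition (C9), which compares the concavity of the penalty with a \emph{population} eigenvalue. They keep $p$ fixed and suggest that some results extend to $p=o(\sqrt n)$.

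For differentiable losses, much more is now known. \citet{LW17} proved uniqueness of the stationary point in high dimensions under a side constraint. \citet{MBM18} transferred critical points from the population risk to the empirical risk, and \citet{MS26} used Kac--Rice formulas to count local minima when $p$ is proportional to $n$. In the other direction, \citet{ZWJ17} constructed correlated designs on which separable penalties have bad local minimizers.

For nonsmooth losses, sample stationary points remain close to approximate population ones \citep{DD22}, but this does not control their number. The closest work to ours is \citet{WDJ26}, who show with Kac--Rice calculations that a benign population landscape need not carry over to a nonsmooth empirical risk. A related effect appears in the physics of the linear perceptron \citep{FSU19}. In penalized quantile regression, it is known that some local minimizer has the oracle property \citep{WuLiu09,WWL12} and that a suitably started algorithm finds it \citep{FXZ14}. To our knowledge, neither the number of local minimizers nor the boundary for uniqueness has been determined there.

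Our aim is to find how far the stability theory of FLY extends to such losses. We study median regression with Gaussian covariates, under the eigenvalue condition and the rate conditions stated below. We first derive a determinant formula for the expected number of local minimizers. We then show, for independent covariates, that uniform strong stability of a LAMP requires its concavity to be $o(1/p)$, and that this is enough. Finally, we show that a broad class of penalties can reduce bias and remain uniformly stable precisely when $p^2\log p=o(n)$. The range $p=o(\sqrt n)$ is therefore slightly too wide for this loss.

Section 2 describes the model and the penalties. Section 3 gives the determinant formula and the threshold for stability, and Section 4 the limit on the dimension. Section 5 contains examples and Section 6 some open questions. Proofs are collected in two appendices.

\section{Penalized median regression}

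Let $Y_i=X_i^T\theta_0+\epsilon_i$, $i=1,\dots,n$, where the $X_i\sim N(0,\Sigma)$ and the identically distributed $\epsilon_i$ are all independent. The dimension $p$, the matrix $\Sigma$, the vector $\theta_0$ and the penalty may change with $n$. The criterion, defined on all of $\R^p$, is $M_n=L_n+r_n$, where
\[
L_n(\theta)=\frac1n\sum_{i=1}^n\big(|Y_i-X_i^T\theta|-|\epsilon_i|\big),
\qquad r_n(\theta)=\sum_{j=1}^pp_\lambda(|\theta_j|).
\]
Subtracting $|\epsilon_i|$ only changes a constant. Put $L=\E L_n$. We write $\|\cdot\|$ and $|\cdot|_1$ for the $L_2$ and $L_1$ norms, $U(\theta;r)$ for an open ball, and $\Phi$ for the standard normal distribution function.

The following conditions are assumed throughout.
\begin{enumerate}
\item[(A1)] The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. The errors have median $0$ and a fixed bounded density $f$, which is continuous and positive at $0$.
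\item[(A2)] We have $p_\lambda(0)=0$ and $p'_\lambda(0)=\lambda$, and $p_\lambda'$ is continuous and nonnegative. The half-line splits into finitely many intervals, inside each of which $p''_\lambda$ is continuous and either zero throughout or negative throughout.
\item[(A3)] Let $\kappa=\sup(-p''_\lambda)$ and $H=\nabla^2L(\theta_0)=2f(0)\Sigma$. Then $\kappa\le\nu\lambda_{\min}(H)$ for a constant $\nu<1$. Also $\sqrt n\lambda\to\infty$ and $\lambda\log^5n\to0$.
\end{enumerate}
The first part of (A3) is the counterpart of (C9). Two theorems also use
\begin{enumerate}
\item[(A4)] $\Sigma=I$ and $p\,\Phi(-\sqrt n\lambda)\to0$.
\end{enumerate}

\begin{remark}
If $\Sigma=I$ and $\theta_0=0$, then $0$ is a local minimizer with probability $\{1-2\Phi(-\sqrt n\lambda)\}^p$. The tuning in (A4) is thus necessary for selection consistency. It implies $\lambda\ge\sqrt{\log p/n}$ for large $n$.
\end{remark}

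A penalty has \emph{fixed shape} if $p_\lambda(t)=(\lambda^2/\kappa)\rho(\kappa t/\lambda)$, with $\kappa>0$ and $\rho$ free of $n$. It has \emph{unimodal concavity} if each set $\{t:-p''_\lambda(t)>c\}$, $c>0$, is an interval, break points being ignored.

{\it LAMP}. For a cumulant function $g$ with $g'>0$ and $g''$ positive and increasing on $(-\infty,\alpha_1]$, the penalty of FLY is
\[
p_\lambda(t)=\frac{\lambda^2}{\lambda_0g'(\alpha_1)}\big\{g(\alpha_1)-g(\alpha_1-\lambda_0t/\lambda)\big\}.
\]
It satisfies (A2) and has both properties, with $\kappa=\lambda_0g''(\alpha_1)/g'(\alpha_1)$. The Poisson penalty, $p'_\lambda(t)=\lambda e^{-\kappa t/\lambda}$, and the sigmoid penalty are special cases.

{\it MCP and SCAD}. Both satisfy (A2) and have unimodal concavity. MCP, for which $p'_\lambda(t)=(\lambda-\kappa t)_+$, has fixed shape.

\section{Theoretical properties}
\subsection{Asymptotic stability}

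Let $d_n(\varepsilon)$ be the diameter of the set of all local minimizers obtained from data sets within distance $\sqrt n\varepsilon$ of the observed one, and let $d_n=\lim_{\varepsilon\downarrow0}d_n(\varepsilon)$.

\begin{definition}
Following FLY, the criterion is weakly asymptotically stable if $d_n\to0$ in probability, and strongly asymptotically stable if $\P(d_n=0)\to1$. We call it uniformly strongly stable if the latter holds for every sequence $\theta_0\in\R^p$.
\end{definition}

For least squares, strict convexity of the criterion does not depend on $\theta_0$, so uniformity comes at no cost. It matters because the sizes of the coefficients are unknown when the penalty is chosen.

Let $N_n$ be the number of local minimizers of $M_n$. When $p\lambda^2\to0$, the population criterion $L+r_n$ has a single stationary point $\theta^*$ for large $n$, and it is strongly convex on a ball of fixed radius about $\theta_0$; see Lemma \ref{lem:pop}.

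\begin{lemma}\label{lem:reduce}
Suppose that $p=o(\sqrt n)$ and $p\lambda^2\to0$. For large $n$, $1\le N_n\le\binom{n+p}{p}$ almost surely. All local minimizers lie within $O_p(\sqrt{p/n})$ of $\theta^*$, and weak stability holds. Strong stability holds if and only if $\P(N_n=1)\to1$.
\end{lemma}

\subsection{The number of local minimizers}

Consider first $p=1$, near a point where $-p_\lambda''\approx\gamma$. The derivative of $M_n$ jumps upward at mean rate $H$ and drifts downward at rate $\gamma$ between jumps. It therefore crosses a typical level upward about $H/(H-\gamma)$ times. The next theorem makes this precise in growing dimension.

For $\theta$ with support $A$, let $H_A$ be the corresponding principal submatrix of $H$ and put
\[
J(\theta)=\frac{\det H_A}{\det\big(H_A+\mathrm{diag}\{p_\lambda''(|\theta_j|):j\in A\}\big)},
\]
with $J(0)=1$. For $\tilde Z\sim N(0,\Sigma/n)$, let $\tilde\theta$ minimize the strongly convex function
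\begin{equation}\label{eq:surrogate}
\{\nabla L(\theta^*)-\tilde Z\}^T(\theta-\theta^*)+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*)+r_n(\theta),
\end{equation}
which is the usual quadratic approximation to $M_n$. Define $D_n=\E J(\tilde\theta)$. Both $J$ and $D_n$ lie between $1$ and $\{1-\kappa/\lambda_{\min}(H)\}^{-p}$.

\begin{theorem}\label{thm:mean}
Suppose that (A1)--(A3) hold and $p\lambda\log^3n\to0$. Then, uniformly in $\theta_0$,
\[
\log\E N_n=\log D_n+o(1+p\kappa).
\]
In particular, $\E N_n=D_n+o(1)$ whenever $p\kappa$ is bounded, for instance when $p$ is fixed.
\end{theorem}

\begin{remark}
To first order in $\kappa$, $\log J(\theta)$ equals $\sum_{j\in A}|p''_\lambda(|\theta_j|)|(H_A^{-1})_{jj}$. The concavities of the active coordinates therefore add up. An eigenvalue condition limits each of them but not their sum.
\end{remark}

\subsection{The threshold for strong stability}

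A large mean could come from rare samples, so Theorem \ref{thm:mean} does not by itself disprove stability. The next result bounds the probability of non-uniqueness from below, with a constant that is free of the dimension.

\begin{theorem}\label{thm:lower}
Suppose that (A1)--(A3) hold, $\Sigma=I$, $p=o(\sqrt n)$ and $p\lambda^2\log^5n\to0$. Let $\gamma\le-p_\lambda''\le2\gamma$ on an interval $I_n\subset(0,\infty)$, where $\gamma=\gamma_n>0$, $|I_n|/\sqrt{p/n}\to\infty$ and $p\gamma\le b$ for a constant $b$. If every coordinate of $\theta^*$ is the midpoint of $I_n$, then
\[
\P(N_n\ge2)\ge\eta\,p\gamma-o(1),
\]
where $\eta>0$ depends only on $b$, $f$ and $\nu$. A vector $\theta_0$ giving this $\theta^*$ exists for all large $n$.
\end{theorem}

\begin{theorem}\label{thm:iff}
Suppose that (A1)--(A3) hold, $p=o(\sqrt n)$ and $p\lambda^2\log^5n\to0$.
\begin{enumerate}
\item[(i)] If $p\kappa$ is bounded, then $\P(N_n\ge2)\le D_n-1+o(1)$ uniformly in $\theta_0$. In particular, $p\kappa\to0$ implies uniform strong stability.
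\item[(ii)] If (A4) holds and the penalty has fixed shape, then uniform strong stability implies $p\kappa\to0$.
\end{enumerate}
\end{theorem}

For a LAMP in the setting of (ii), the exact condition is thus $p\lambda_0\to0$.

\begin{remark}
Condition (C5) of FLY never holds here, since $M_n$ is concave between the kinks. Part (i) shows that (C5) is not necessary. Theorem \ref{thm:lower} with $p=1$ shows that it cannot be replaced by strong convexity of the population criterion. In that case $\theta_0$ varies with $n$, but translating $r_n$ gives the same failure at a fixed $\theta_0$, within their Conditions (C1)--(C4).
\end{remark}

\section{Balance between stability and bias}

A concave penalty is useful only if its derivative falls from $\lambda$ to a smaller value by the time the signal level is reached. This takes a certain amount of concavity, and so restricts the dimension.

\begin{theorem}\label{thm:dim}
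Assume (A1) with $\Sigma=I$, and fix $\zeta>0$.
\begin{enumerate}
\item[(i)] Let the penalties satisfy (A2)--(A4), have unimodal concavity, and satisfy $p'_\lambda(\zeta)\le\lambda/2$. If the criterion is uniformly strongly stable, then $p\lambda\to0$, and hence $p^2\log p=o(n)$.
\item[(ii)] If $p^2\log p=o(n)$, then MCP with $\lambda=2\sqrt{\log n/n}$ and $\kappa=2\lambda/\zeta$ meets the conditions in (i) and is uniformly strongly stable. If all nonzero coefficients are at least $\zeta$ in absolute value, then with probability tending to one its only local minimizer is the unpenalized median regression estimator on the true support.
\end{enumerate}
\end{theorem}

Part (i) places no prior restriction on $p$, and the shape of the penalty may change with $n$. By contrast, the same MCP makes the least squares criterion strictly convex, with probability tending to one, whenever $\limsup p/n<1$.

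\begin{remark}
Extra smoothness of the penalty does not help. For the Poisson penalty, the bias condition $\sqrt np'_\lambda(\zeta)\to0$ in (C8) of FLY forces $\kappa\ge(\lambda/\zeta)\log(\sqrt n\lambda)$ for large $n$. Under (A1)--(A4), Theorems \ref{thm:dim}(i) and \ref{thm:iff}(ii) then show that uniform strong stability requires $p^2\log p\,(\log\log p)^2=o(n)$ for $p\ge3$. This range is smaller than that of MCP.
\end{remark}

\section{Examples}

We use the Poisson penalty and errors with density $e^{-|t|}/2$, so that $L_n$ is a negative log-likelihood. In the first two examples $\Sigma=H=I$.

{\it An exponentially large mean}. Let $\kappa=1/2$, $\lambda=n^{-1/2}\log n$ and $p=o(\sqrt n/\log^4n)$. Choose $\theta_0$ so that each $\theta^*_j$ equals $2\lambda\log2$, where the concavity is $1/4$. The coordinates of $\tilde\theta$ are independent and identically distributed, and $\tilde\theta_j-\theta_j^*=O_p(n^{-1/2})=o_p(\lambda)$. Theorem \ref{thm:mean} gives
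\[
\E N_n=\{4/3+o(1)\}^p,
\]
although the eigenvalue condition holds with a factor of two to spare.

{\it Fixed signals and vanishing concavity}. Let $\kappa=\lambda=n^{-1/3}$, $p=\lceil n^{1/3}\rceil$ and $\theta_0=(1,\dots,1)^T$. By symmetry and Lemma \ref{lem:pop}, the coordinates of $\theta^*$ share a value $1+O(\lambda)$. Theorem \ref{thm:lower} applies with $|I_n|=\log2$ and $\gamma$ of order $1/p$. Strong stability fails even though $\kappa\to0$.

{\it Exponentially many minimizers with high probability}. Change the design to $p$ groups of $m$ observations, with $p,m\to\infty$. In group $j$, only covariate $j$ is nonzero, and it is $N(0,p)$. The population Hessian is still $I$. In the variables $\sqrt p\,\theta_j$, the function $pM_n$ is a sum of $p$ independent one-dimensional criteria, each with sample size $m$, level $\lambda\sqrt p$ and concavity $\kappa$. Take $\lambda\sqrt p=m^{-1/4}$ and $\kappa=1/2$. For suitable $\theta_0$, Theorem \ref{thm:lower} gives each of them at least two local minimizers with probability bounded away from zero. Since the counts multiply, $\P(N_n\ge e^{cp})\to1$ for some $c>0$.

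\section{Discussion}

In median regression the two kinds of asymptotic stability separate. The eigenvalue condition keeps all local minimizers within the statistical error of each other, while uniform uniqueness needs a concavity smaller by a factor of order $p$. Convexity diagnostics based on an estimate of $H$ cannot certify uniqueness for this loss. This gives a further reason to consider smoothed losses, such as that of \citet{TWZ22}.

Some questions remain. For Gaussian designs we bound the probability of non-uniqueness away from zero, but we do not show that it tends to one when $p\gamma\to\infty$, nor that $\log N_n$ is typically of the order of $\log\E N_n$. We have also not treated an intercept, other quantiles or general covariate distributions. The counting identity in Lemma \ref{lem:tile} holds for any piecewise linear convex loss and may be useful in those cases.

\appendix
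\section{General results}

Below, $n$ is large, all $o(1)$ terms are uniform in $\theta_0$, and $c,C$ are positive constants that depend only on $f$ and the constants in the assumptions. Put
\[
Q=\lambda|\cdot|_1-r_n,\qquad\Lambda_n=L_n+\lambda|\cdot|_1,
\]
so that $M_n=\Lambda_n-Q$. The function $Q$ is convex and its gradient is $\kappa$-Lipschitz. A point is \emph{stationary} if $\nabla Q(\theta)\in\partial\Lambda_n(\theta)$, and \emph{sharp} if $\nabla Q(\theta)$ lies in the interior of this set. Local minimizers are stationary, and sharp points are strict local minimizers.

The first lemma rests on the familiar fact that subdifferentials tile the dual space. The same fact underlies the finite-sample density of \citet{KB78}.

\begin{lemma}\label{lem:tile}
Let $\Lambda$ be a convex function on $\R^p$ with finitely many linear pieces, let $U$ be open, and let $Z$ have density $\varphi$. Let $\mY$ be the set of $y$ for which $\Lambda(\theta)-y^T\theta$ has a minimizer $\hat\theta(y)$ lying in $U$. This minimizer is unique for almost all $y\in\mY$, and
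\[
\E\,\#\{\theta\in U:Z+\nabla Q(\theta)\in\mathrm{int}\,\partial\Lambda(\theta)\}
=\int_{\mY}\varphi\big(y-\nabla Q(\hat\theta(y))\big)\,dy.
\]
\end{lemma}

\begin{proof}
We have $\mY=\bigcup_{\theta\in U}\partial\Lambda(\theta)$. Only finitely many distinct polytopes occur, and those without interior are null. If $y\in\mathrm{int}\,\partial\Lambda(v)$, then $v$ is the only minimizer. The interiors therefore partition $\mY$ up to a null set. The point $v$ is counted with probability $\int_{\partial\Lambda(v)}\varphi(y-\nabla Q(v))\,dy$. Sum over $v$.
\end{proof}

No Jacobian appears in this integral, because $\hat\theta$ is locally constant. The factor $J$ in Theorem \ref{thm:mean} arises when $\hat\theta$ is replaced by a Lipschitz approximation.

\begin{lemma}\label{lem:pop}
Let $p\lambda^2\to0$ and fix $\nu'\in(\nu,1)$. There is a constant $r_0\le1$ such that $\nabla^2L\succeq\nu'\lambda_{\min}(H)I$ on $U(\theta_0;r_0)$. The function $L+r_n$ has exactly one stationary point $\theta^*$, and $\|\theta^*-\theta_0\|\le C\lambda\sqrt p$. If $\Sigma=I$, any vector with equal positive coordinates is $\theta^*$ for some $\theta_0$.
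\end{lemma}

\begin{proof}
With $u=\theta-\theta_0$, differentiation and Gaussian integration by parts give
\begin{equation}\label{eq:grad}
\nabla L(\theta)=2\E\{f(X^Tu)\}\Sigma u,\qquad\nabla^2L(\theta)=2\E\{f(X^Tu)XX^T\}.
\end{equation}
By the Cauchy--Schwarz inequality, $\nabla^2L(\theta)-H\to0$ in operator norm as $\|u\|\to0$, uniformly in $p$. This gives $r_0$, and convexity then gives $\|\nabla L(\theta)\|\ge c\min(\|u\|,r_0)$. A stationary point has $\|\nabla L\|\le\lambda\sqrt p$, so $\|u\|\le C\lambda\sqrt p$. One exists by coercivity. It is unique because $L+r_n$ is strongly convex on $U(\theta_0;r_0)$.

For the last claim, let $t>0$ be the common coordinate and take $\theta_{0j}=t+a$ for all $j$. By \eqref{eq:grad}, stationarity reads $a\{2f(0)+o(1)\}=p'_\lambda(t)$ for $0\le a\le\lambda/f(0)$. The left side is continuous in $a$, so there is a solution.
\end{proof}

For $\delta\in(0,\infty]$, let $L_n^\delta$ be $L_n$ with the sum restricted to $|\epsilon_i|\le\delta$. Write $W=L_n^\delta-\E L_n^\delta$, $\pi=\P(|\epsilon_1|\le\delta)$ and $\varrho_t=\sqrt{(p+t)/n}$.

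\begin{lemma}\label{lem:conc}
Let $p\lambda^2\to0$, $t\ge1$ and $(p+t)\log n\le n\pi$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:conc}
|W(\theta^*+\Delta)-W(\theta^*)|\le C\sqrt{\pi\varrho_t}\,(\|\Delta\|+\varrho_t)^{3/2}\quad\text{for all }\|\Delta\|\le2.
\end{equation}
For $\delta=\infty$, this event implies that all stationary points of $M_n$ lie in $U(\theta^*;C_1\varrho_t)$, where $C_1\ge1$ is a constant.
\end{lemma}

\begin{proof}
Let $S$ be $n$ times the supremum of the left side of \eqref{eq:conc} over $\|\Delta\|\le\varrho$. Each summand is $1$-Lipschitz in $X_i^T\Delta$. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT91} give, for $a>0$ and independent random signs $\sigma_i$,
\[
\E e^{aS}\le\E\exp\Big(4a\varrho\Big\|\sum_{|\epsilon_i|\le\delta}\sigma_iX_i\Big\|\Big)\le\E\exp(Ca\varrho\sqrt m\,\|\xi\|).
\]
Here $m\sim\mathrm{Bin}(n,\pi)$ and $\xi\sim N(0,I_p)$ are independent. For $p\le x\le n\pi$, choose $a$ with $2Ca\varrho=\sqrt{x/(n\pi)}$. The last exponent is then at most $xm/(4n\pi)+\|\xi\|^2/4$, so $\E e^{aS}\le e^x$. Hence $S\le C\varrho\sqrt{n\pi x}$ with probability at least $1-e^{-x}$. Apply this with $\varrho=2^k\varrho_t$ and $x=(k+1)(p+t)$ for $0\le k\le\log n-1$. A union bound gives \eqref{eq:conc}.

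Now let $\delta=\infty$. By \eqref{eq:conc} and Lemma \ref{lem:pop},
\begin{equation}\label{eq:sphere}
L_n(\theta)-L_n(\theta_0)>\lambda\sqrt p\,\|\theta-\theta_0\|
\end{equation}
on the sphere $\|\theta-\theta_0\|=r_0$, and by convexity also outside it. At a stationary point $\theta$, the function $L_n$ has a subgradient of norm at most $\lambda\sqrt p$, so $\theta\in U(\theta_0;r_0)$. Put $\Delta=\theta-\theta^*$ and $y^*=\nabla Q(\theta^*)$. For $a\in(0,1)$,
\begin{align*}
\Lambda_n(\theta)-\Lambda_n(\theta-a\Delta)&\le a\{y^{*T}\Delta+\kappa\|\Delta\|^2\},\\
(\E\Lambda_n)(\theta)-(\E\Lambda_n)(\theta-a\Delta)&\ge a\{y^{*T}\Delta+(1-a)\nu'\lambda_{\min}(H)\|\Delta\|^2\}.
\end{align*}
The first line uses stationarity of $\theta$. The second uses strong convexity and $y^*\in\partial(\E\Lambda_n)(\theta^*)$. Fix $a$ with $(1-a)\nu'>\nu$ and subtract. By \eqref{eq:conc}, $\|\Delta\|^2\le C\varrho_t^{1/2}(\|\Delta\|+\varrho_t)^{3/2}$, so $\|\Delta\|<C_1\varrho_t$.
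\end{proof}

{\it Splitting the sample}. Observations with large residuals contribute only a linear term, a fact used for computation by \citet{PK97}. For $t\ge\log n$, with probability at least $1-e^{-t}$,
\[
\max_i\|X_i\|\le C\sqrt{p+t},\qquad\max_i|X_i^T(\theta^*-\theta_0)|\le C\lambda\sqrt{pt}.
\]
Put $\delta=C_2\{\lambda\sqrt{pt}+(p+t)/\sqrt n\}$, with $C_2$ large in terms of $C_1$. On that event,
\begin{equation}\label{eq:far}
|X_i^T(\theta-\theta_0)|<\delta\quad\text{for all $i$ and all }\theta\in U(\theta^*;3C_1\varrho_t).
\end{equation}
Let $\mN=\{i:|\epsilon_i|\le\delta\}$. On the same ball we then have
\begin{equation}\label{eq:split}
L_n(\theta)=L_n^\delta(\theta)-Z^T(\theta-\theta_0),\qquad Z=\frac1n\sum_{i\notin\mN}\sgn(\epsilon_i)X_i.
\end{equation}
Let $\mF$ be generated by all the errors and by $X_i$, $i\in\mN$. Given $\mF$, the vector $Z$ is exactly $N(0,s^2\Sigma)$, where $s^2=(n-|\mN|)/n^2$.

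\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Almost surely every square submatrix of the matrix with rows $(X_i^T,Y_i)$ is nonsingular. Then $M_n$ is coercive, so $N_n\ge1$. At a point $\theta$, let $A$ be the support, $B$ the set of zero residuals, and $\sigma_i$ the signs of the other residuals. Nonsingularity gives $|B|\le|A|$, and $\partial\Lambda_n(\theta)$ is a parallelotope of dimension $p-|A|+|B|$. For each fixed choice of $A$, $B$ and the signs, $S=\sum_{i\notin B}\sigma_iX_i$ has a density given the observations in $B$.

If $|B|=|A|$, those observations determine $\theta$, and there are at most $\binom{n+p}p$ such points. For $\theta$ to be stationary but not sharp, $S$ must lie on the boundary of a given parallelotope. This has probability zero.

Suppose that $|B|<|A|$ and $\theta$ is stationary. Let $V$ be the finite set of values taken by $p'_\lambda$ on its constant pieces. If $p'_\lambda(|\theta_j|)\in V$ for all $j\in A$, then $S_A$ lies in one of finitely many proper affine subspaces, which again has probability zero. So $p_\lambda$ is strictly concave near $|\theta_j|$ for some $j\in A$. There is a direction supported on $A$, orthogonal to $X_i$ for $i\in B$, with nonzero $j$th entry. Along it $M_n$ is strictly concave near $\theta$. This argument persists at nearby points and for nearby data, so none of those points is a local minimizer.

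Thus the local minimizers are almost surely exactly the sharp points. A limit of local minimizers under vanishing perturbations is stationary, and by the previous paragraph it is a local minimizer. On the event of Lemma \ref{lem:conc}, inequality \eqref{eq:sphere} survives small perturbations, so the perturbed minimizers stay bounded. On that event $d_n$ is therefore the diameter of the set of local minimizers of $M_n$. The remaining claims follow from Lemma \ref{lem:conc}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:mean} and \ref{thm:iff}(i)]
Split the sample with $t=3p\log n$ for Theorem \ref{thm:mean} and with $t=\log n$ for Theorem \ref{thm:iff}(i). In both cases the assumptions give
\begin{equation}\label{eq:delta}
\delta(1+t/p)^2\to0.
\end{equation}
Also $\pi$ is of order $\delta$, so Lemma \ref{lem:conc} applies. Put $r=C_1\varrho_t$, $U=U(\theta^*;r)$ and $\Lambda^\circ=L_n^\delta+\lambda|\cdot|_1$. Let $N^\circ$ be the count in Lemma \ref{lem:tile} for $\Lambda^\circ$, $U$ and $Z$. By Lemma \ref{lem:conc} and \eqref{eq:split}, $\P(N_n\ne N^\circ)\le2e^{-t}$.

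Let $\mE\in\mF$ be the event that \eqref{eq:conc} holds for this $\delta$ and $|\mN|\le2n\pi$. Then $\P(\mE^c)\le2e^{-t}$. We shall show that, uniformly on $\mE$,
\begin{equation}\label{eq:key}
\E(N^\circ\mid\mF)=D_n\exp\{o(1+p\kappa)\}.
\end{equation}

{\it Step 1: quadratic approximation}. With $\Delta=\theta-\theta^*$, let
\[
\bar\Lambda(\theta)=\nabla L(\theta^*)^T\Delta+\tfrac12\Delta^TH\Delta+\lambda|\theta|_1.
\]
There is a deterministic $\omega\to0$ such that, on $\mE$ and for $\|\Delta\|<3r$,
\begin{equation}\label{eq:quad}
|(\Lambda^\circ-\bar\Lambda)(\theta)-(\Lambda^\circ-\bar\Lambda)(\theta^*)|\le\omega(\|\Delta\|^2+p/n).
\end{equation}
Indeed, the random part is controlled by \eqref{eq:conc} and \eqref{eq:delta}, and $\nabla^2L=H+o(1)$ on this ball. As in \eqref{eq:grad}, the gradient of $L-\E L_n^\delta$ is $2\E\{f(X^Tu)1(|X^Tu|>\delta)\}\Sigma u$. Its norm is $O(1/n)$, because \eqref{eq:far} fails with probability at most $1/n$.

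{\it Step 2: comparison of minimizers}. We use the convexity argument of \citet{Pollard91}. Let $\bar\theta(y)$ minimize $\bar\Lambda(\theta)-y^T\theta$. This map is Lipschitz, and $\bar\theta(y^*)=\theta^*$ for $y^*=\nabla Q(\theta^*)$.

Take $y\in\mY$ and put $S=\|\hat\theta(y)-\theta^*\|+\sqrt{p/n}$. Move from $\hat\theta(y)$ toward $\bar\theta(y)$ by the distance $d=\min(S,\|\hat\theta(y)-\bar\theta(y)\|)$. The function $\bar\Lambda-y^T\theta$ falls by at least $cd^2$, while $\Lambda^\circ-y^T\theta$ does not fall. By \eqref{eq:quad}, $d^2\le C\omega S^2<S^2$. Therefore
\begin{equation}\label{eq:close}
\|\hat\theta(y)-\bar\theta(y)\|\le o(1)\big(\|y-y^*\|+\sqrt{p/n}\big),\qquad y\in\mY.
\end{equation}
Conversely, suppose that $\|\bar\theta(y)-\theta^*\|\le r/2$. By \eqref{eq:quad}, a minimizer of $\Lambda^\circ-y^T\theta$ over the closure of $U$ lies within $C\sqrt\omega\,r$ of $\bar\theta(y)$. It is interior, so $y\in\mY$.

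{\it Step 3: change of variables}. Let $\bar s=n^{-1/2}$, so that $s/\bar s\to1$ on $\mE$. Define
\begin{align*}
K(h)&=s^{-1}\Sigma^{-1/2}\big\{\nabla Q(\hat\theta(y^*+s\Sigma^{1/2}h))-y^*\big\},\\
\bar K(h)&=\bar s^{-1}\Sigma^{-1/2}\big\{\nabla Q(\bar\theta(y^*+\bar s\Sigma^{1/2}h))-y^*\big\},
\end{align*}
the first on $\Omega=\{h:y^*+s\Sigma^{1/2}h\in\mY\}$. With $\varphi_0$ the $N(0,I_p)$ density, Lemma \ref{lem:tile} and \eqref{eq:close} give
\[
\E(N^\circ\mid\mF)=\int_\Omega\varphi_0(h-K(h))\,dh,\qquad\|K(h)-\bar K(h)\|\le o(\kappa)(\|h\|+\sqrt p).
\]
Strong convexity gives $\|H^{1/2}\{\bar\theta(y)-\bar\theta(y')\}\|\le\|H^{-1/2}(y-y')\|$. Since $H$ is a multiple of $\Sigma$, the map $\bar K$ is Lipschitz with constant $\kappa/\lambda_{\min}(H)\le\nu$. Also $\bar K(0)=0$. Hence $h\mapsto\xi=h-\bar K(h)$ is a bi-Lipschitz bijection of $\R^p$, with $\|h\|\le\|\xi\|/(1-\nu)$.

The point $\bar\theta(y^*+\bar s\Sigma^{1/2}h)$ is stationary for \eqref{eq:surrogate} with $\tilde Z=\bar s\Sigma^{1/2}\xi$, so it equals $\tilde\theta$. For almost every $y$, the support $A$ of the LASSO solution $\bar\theta(y)$ is locally constant, its derivative is $H_A^{-1}$ padded with zeros, and its nonzero entries avoid the break points of the penalty. It follows that $\det(\partial\xi/\partial h)=1/J(\tilde\theta)$ almost everywhere. Thus, for $\xi\sim N(0,I_p)$,
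\[
\E(N^\circ\mid\mF)=\E_\xi\big\{J(\tilde\theta)\,1(h\in\Omega)\,e^{\chi}\big\},\qquad|\chi|\le o(\kappa)(p+\|\xi\|^2).
\]

Reweight the law of $\xi$ by $J(\tilde\theta)/D_n\le e^{Cp}$. Under the new law, $e^{\|\xi\|^2/4}$ has mean at most $e^{Cp}$. Jensen's inequality then bounds the mean of $1(h\in\Omega)e^\chi$ by $e^{o(p\kappa)}$, and that of $\|\xi\|^2$ by $Cp$. By Step 2, $h\in\Omega$ whenever $\|\xi\|\le cC_1\sqrt{p+t}$. We may take $C_1$ so large that this event has reweighted probability $1-o(1)$. Jensen's inequality conditional on it gives the lower bound $\{1-o(1)\}e^{-o(p\kappa)}$. This proves \eqref{eq:key}.

{\it Step 4: conclusion}. Both counts are at most $(2n)^p$. For $t=3p\log n$ we get $|\E N_n-\E(N^\circ1_\mE)|\le4(2n)^pe^{-t}\to0$. Since $\E N_n\ge1$, Theorem \ref{thm:mean} follows. For $t=\log n$ and bounded $p\kappa$, let $\mE'=\mE\cap\{N_n=N^\circ\}$. Then
\[
\P(N_n\ge2)\le\E\{(N^\circ-1)1_{\mE'}\}+o(1)\le D_n-1+o(1).
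\]
If $p\kappa\to0$, then $D_n\to1$ uniformly, and Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We slide the Gaussian term in \eqref{eq:split} along a random line. Shortly before a point ceases to be a local minimizer, concavity makes a nearby point lower. We show that this period is a fraction of order $p\gamma$ of the time for which the point was the only local minimizer.

The existence of $\theta_0$ is part of Lemma \ref{lem:pop}. Split the sample with $t=\log n$. Put $r=C_1\varrho_3$, $U=U(\theta^*;r)$ and $R=C\sqrt{p+\log n}$, with $C$ large. Condition on $\mN$, assuming $|\mN|\le2n\pi$, which has probability $1-o(1)$. The observations in $\mN$ are then independent, with error density $f_\delta=f1_{[-\delta,\delta]}/\pi$. Independently, $z=nZ$ has the $N(0,(n-|\mN|)I)$ density $\varphi$. Since $p=o(\sqrt n)$, we have $pR=o(\sqrt{np})$ and
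\begin{equation}\label{eq:flat}
\varphi(z+x)/\varphi(z)=1+o(1)\quad\text{uniformly for }\|z\|=O(\sqrt{np}),\ \|x\|=O(R).
\end{equation}
On the event \eqref{eq:far}, $nM_n$ agrees on $U(\theta^*;2r)$, up to a constant, with
\[
G_z(\theta)=\sum_{i\in\mN}|Y_i-X_i^T\theta|+nr_n(\theta)-z^T\theta.
\]
All coordinates of the points of this ball lie in $I_n$.

{\it Step 1: a measure on vertices}. A vertex is a point $v\in U$ at which a set $B\subset\mN$ of $p$ residuals vanish. It is a sharp point of $G_z$ exactly when $z$ lies in the cell
\[
\mathcal D_v=\Big\{y_v+\sum_{i\in B}a_iX_i:|a_i|<1\Big\},\qquad
y_v=n\nabla r_n(v)-\sum_{i\in\mN\setminus B}\sgn(Y_i-X_i^Tv)X_i.
\]
Call $v$ admissible if $\|y_v\|\le5\sqrt{np}$ and $\max_{i\in\mN}\|X_i\|\le R$. Let $e\sim N(0,I_p)$ be independent of everything else. For a nonnegative quantity $F$ depending on $v$, $z$, $e$ and the observations in $\mN$, define
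\begin{align*}
\mu(F)&=\E\sum_{v\text{ admissible}}F\,1(z\in\mathcal D_v)\\
&=\E\sum_{v\text{ admissible}}|\det X_B|\int_{(-1,1)^B}F\,\varphi\Big(y_v+\sum_{i\in B}a_iX_i\Big)da,
\end{align*}
where $X_B$ has rows $X_i^T$, $i\in B$.

Shifting each $\mathcal D_v$ by $n\{\nabla r_n(\theta^*)-\nabla r_n(v)\}$ makes the cells disjoint, as in Lemma \ref{lem:tile}. The shifts have norm at most $2\gamma nr$. On cells with $\|y_v\|\le6\sqrt{np}$ they change $\varphi$ by a factor at most $e^{Cp\gamma}$. Hence, for any observations in general position with $\|X_i\|\le R$,
\begin{equation}\label{eq:mass}
\sum_{v:\|y_v\|\le6\sqrt{np}}\int_{\mathcal D_v}\varphi\le C.
\end{equation}
In particular $\mu(1)\le C$.

{\it Step 2: the shape of a cell}. Let $w_i$, $i\in B$, be the dual basis, so that $X_j^Tw_i=1(i=j)$ for $j\in B$. We claim that
\begin{equation}\label{eq:dual}
\mu\Big(\sum_{i\in B}\|w_i\|^\alpha\Big)\le Cp\qquad\text{for }\alpha\in\{-1/2,1\}.
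\end{equation}
The weighting by a squared determinant that appears here is known for unpenalized regression quantiles in fixed dimension; see \citet{Knight08}.

Fix $B$ and $i\in B$, and condition on all observations in $\mN$ but the $i$th. The residuals in $B\setminus\{i\}$ vanish on a line $v(x)$ with unit direction $d$. Given $X_i$, substitute $\epsilon_i=X_i^T\{v(x)-\theta_0\}$, which has Jacobian $|X_i^Td|$. We have $\|w_i\|=1/|X_i^Td|$, and $|\det X_B|$ is $|X_i^Td|$ times a factor free of observation $i$. Also $y_{v(x)}$ is free of observation $i$, and \eqref{eq:flat} removes $a_iX_i$ from the argument of $\varphi$. The contribution of $(B,i)$ is therefore
\[
\{1+o(1)\}\int\E_X\big[|X^Td|^{2-\alpha}f_\delta(X^T\{v(x)-\theta_0\})1(\|X\|\le R)\big]\,\Gamma(x)\,dx,
\]
where $\Gamma\ge0$ does not depend on $\alpha$ and vanishes unless $v(x)\in U$. For such $x$, both $\|X\|\le R$ and $|X^T\{v(x)-\theta_0\}|<\delta$ hold with probability $1-o(1)$. As $\delta\to0$, the expectation is $f_\delta(0)\{\E|\xi_1|^{2-\alpha}+o(1)\}$, where $\xi_1\sim N(0,1)$. For $\alpha=0$ the contributions sum to $p\mu(1)$. Comparison with that case proves \eqref{eq:dual}.

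{\it Step 3: leaving a cell}. When $z$ is replaced by $z+xe$, the coordinate $a_i$ becomes $a_i+xe^Tw_i$. Let $T$ be the first $x>0$ at which some $a_i$ reaches $\pm1$, and now let $d=\pm w_i/\|w_i\|$ with that index and sign. The derivative of $G_z$ at $v$ along $\pm w_i$ is $1\mp a_i$. Hence $e^Td>0$, and
\begin{equation}\label{eq:slope}
\text{the derivative of $G_{z+xe}$ at $v$ along $d$ is }(T-x)\,e^Td.
\end{equation}
We bound the $\mu$-measure of three events.

(a) By \eqref{eq:dual}, $\mu(\sum_i|e^Tw_i|^{-1/2})\le Cp$. H\"older's inequality gives $\sum_i|e^Tw_i|\ge p^3(\sum_i|e^Tw_i|^{-1/2})^{-2}$. So for any $K_1>0$, we have $\sum_i|e^Tw_i|\ge p/K_1^2$ outside a set of measure $C/K_1$. Within a cell, \eqref{eq:flat} shows that the conditional density of each $a_i$ given the others lies in $[1/4,1]$. The event $T>T_0$ requires each $a_i$ to avoid an end interval of length $T_0|e^Tw_i|$. With $T_0=K_1^3/p$, successive conditioning gives
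\[
\mu(T>T_0)\le C/K_1+Ce^{-K_1/4}.
\]

(b) Coordinate $i$ reaches the boundary by time $T_0$ with conditional probability at most $T_0|e^Tw_i|$. By \eqref{eq:dual}, for any $K_2>0$,
\[
\mu(T\le T_0,\ e^Td>K_2)\le CK_1^3\,\E\{|\xi_1|1(|\xi_1|>K_2)\}.
\]

(c) Call the exit blocked if $|Y_j-X_j^Tv|\le\ell|X_j^Td|$ for some $j\in\mN\setminus B$. Fix $j$ and use the second expression for $\mu$. The vertex $v$ and the direction $d$ are determined by $a$, $e$ and the observations in $B$. By \eqref{eq:flat}, dropping observation $j$ from $y_v$ changes $\varphi$ by a factor $1+o(1)$, and it leaves $\|y_v\|\le6\sqrt{np}$. Integrating over $(X_j,\epsilon_j)$ then gives a factor at most $2\ell\sup f_\delta$. What remains is bounded by \eqref{eq:mass}, applied without observation $j$. Summing over $j$ gives
\[
\mu(\text{blocked})\le C\ell|\mN|/\pi\le Cn\ell.
\]

Choose the constant $K_1$, then $K_2$, and then a constant value of $n\ell$, so that these three measures sum to at most $1/8$. If the exit is not blocked, the loss part of $G_z$ is linear between $v$ and $v+\ell d$. Outside the three events, \eqref{eq:slope} and $-p_\lambda''\ge\gamma$ therefore give, for $x<T$,
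\begin{equation}\label{eq:drop}
G_{z+xe}(v+\ell d)-G_{z+xe}(v)\le\ell K_2(T-x)-n\gamma\ell^2/2.
\end{equation}
This is negative when $T-x<T_1$, where $T_1=n\ell\gamma/(2K_2)$. Note that $T_1/T_0$ is a constant multiple of $p\gamma$.

{\it Step 4: counting along a line}. Let $\mC$ be the set of $z$ that lie in some cell $\mathcal D_v$ while $G_z$ takes a value below $G_z(v)$ in $U(\theta^*;2r)$. If $z\in\mC$ and \eqref{eq:far} holds, then $M_n$ has a local minimizer that is not global. Thus $\P(N_n\ge2)\ge\P(z\in\mC)-o(1)$.

Call $(z,e)$ good if $\|e\|\le R$, $z\notin\mC$, and $z$ lies in exactly one cell, whose vertex is admissible and avoids the three events of Step 3. By Lemma \ref{lem:conc}, all local minimizers lie in $U$ with probability at least $1-e^{-3}>15/16$. By Markov's inequality, $\|z\|\le4\sqrt{np}$ with probability at least $15/16$. Hence
\[
\P(\text{good})\ge\P(N_n=1)-1/4-o(1).
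\]

Fix $e$, the observations in $\mN$, and a line $z_0+xe$. For each vertex $v$ whose cell contains a good point of the line, choose one such point $x_v$, and let $x_v'$ be the time at which the line leaves $\mathcal D_v$. All good points in this cell lie in $[x_v'-T_0,x'_v]$. Since the point $x_v$ is not in $\mC$, inequality \eqref{eq:drop} forces $x_v\le x_v'-T_1$. By convexity of the cell and \eqref{eq:drop}, the interval $(x'_v-T_1,x'_v)$ lies in $\mC$.

These intervals are disjoint. Indeed, if $x_v<x_{\tilde v}$ for another such vertex $\tilde v$, then the point $x_{\tilde v}$ is not in $\mathcal D_v$, so $x_v'\le x_{\tilde v}\le x'_{\tilde v}-T_1$. By \eqref{eq:flat}, $\varphi$ is constant up to a factor $1+o(1)$ on each $[x'_v-T_0,x_v']$. Integrating over parallel lines, and then over the remaining variables, gives
\[
\P(z\in\mC)\ge\{1-o(1)\}\frac{T_1}{T_0}\,\P(\text{good}).
\]
So either $\P(N_n\ge2)\ge1/2$, or $\P(N_n\ge2)\ge T_1/(5T_0)-o(1)$. Since $p\gamma\le b$, the theorem follows.
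\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}(ii)]
We first pass from a submodel to the full model. Suppose that $\theta_0$ is supported on the first $k$ coordinates. Let $v$ be a sharp point of the criterion in those coordinates, chosen without looking at the other covariates. Its stationarity equation involves a vector $\psi\in[-1,1]^n$ of subgradients of the absolute residuals. The point $(v,0)$ is sharp for $M_n$ if $|\sum_i\psi_iX_{ij}|<n\lambda$ for all $j>k$. These sums are conditionally centered normal with variance at most $n$. By (A4),
\begin{equation}\label{eq:extend}
\P\{(v,0)\text{ is not sharp}\}\le2p\,\Phi(-\sqrt n\lambda)\to0.
\end{equation}
Applied to two local minimizers, this shows that a lower bound on the probability of non-uniqueness in the submodel carries over to the full model, up to $o(1)$.

Now suppose that $p\kappa\ge a>0$ along a subsequence. For a fixed shape, $\kappa/2\le-p''_\lambda\le\kappa$ on an interval $I_n$ whose length is a fixed multiple of $\lambda/\kappa$. Take $\gamma=\kappa/2$ and $k=\min(p,\lceil1/\kappa\rceil)$. Then $k\gamma$ is bounded away from $0$ and $\infty$. Also $|I_n|/\sqrt{k/n}$ is at least of order $\sqrt n\lambda/\sqrt\kappa$, which diverges. Theorem \ref{thm:lower} in dimension $k$ and \eqref{eq:extend} show that $\P(N_n\ge2)$ does not tend to zero for a suitable sequence $\theta_0$.
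\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
(i) Suppose that $p\lambda\ge a>0$ along a subsequence. Put $B_n=(\sqrt n\lambda)^{1/2}\to\infty$ and $\gamma_l=2^{-l}\kappa$ for $l\ge1$. By unimodality, the set $\{t\in(0,\zeta):\gamma_l<-p''_\lambda(t)\le2\gamma_l\}$ consists of at most two intervals.

We claim that, for some $l$ with $\gamma_l\ge\lambda/(8\zeta)$, one of these intervals has length at least $B_n/\sqrt{n\gamma_l}$. Otherwise, since $-p''_\lambda\le\lambda/(4\zeta)$ on the rest of $(0,\zeta)$,
\[
\frac\lambda2\le\int_0^\zeta-p''_\lambda(t)\,dt\le\frac\lambda4+\frac{4B_n}{\sqrt n}\sum_{l\ge1}\sqrt{\gamma_l}=\frac\lambda4+o(\lambda),
\]
which is impossible.

Take this interval as $I_n$, and put $\gamma=\gamma_l$ and $k=\min(p,\lceil1/\gamma\rceil)$. Then $k=O(1/\lambda)$, so (A3) gives $k=o(\sqrt n)$ and $k\lambda^2\log^5n\to0$. Moreover $k\gamma$ is bounded and is at least $\min\{1,a/(8\zeta)\}$, and $|I_n|/\sqrt{k/n}\ge B_n/\sqrt{k\gamma}\to\infty$. Theorem \ref{thm:lower} in dimension $k$ and \eqref{eq:extend} contradict uniform strong stability. Hence $p\lambda\to0$. As $\lambda\ge\sqrt{\log p/n}$, we obtain $p^2\log p=o(n)$.

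(ii) Treating $p\le n^{1/3}$ and $p>n^{1/3}$ separately shows that $p^2\log n=o(n)$. So $p\kappa\to0$, Conditions (A2)--(A4) hold for large $n$, and Theorem \ref{thm:iff}(i) gives uniform strong stability. The penalty is constant on $[\zeta/2,\infty)$.

For the last claim, apply Lemmas \ref{lem:reduce} and \ref{lem:pop} to the submodel given by the true support. With probability tending to one, its penalized minimizer has all coordinates larger than $\zeta/2$ in absolute value. It is then a local, and hence a global, minimizer of the unpenalized convex loss in that submodel. By \eqref{eq:extend}, it is also a local minimizer of $M_n$ with probability tending to one, and so it is the only one. An empty support is covered by \eqref{eq:extend} directly.
\end{proof}

\end{document}
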